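\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\np}[1]{\left\Vert #1\right\Vert_{(p)}}
\newcommand{\re}{\operatorname{Re}}

\title{\LARGE\bf Distributed State Estimation over Arbitrary Time-Varying Graphs: Order-Optimal Accuracy from the Freshest Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of $N$ sensors must track the $n$-dimensional state of a discrete-time LTI process over a time-varying directed graph. Observers based on the age-of-information do so at any exponential rate, but they are designed centrally and tie each part of the state to one fixed sensor. We give a single-time-scale observer that each node designs from the system matrix and its own observation matrix. A node stores and sends $n$ real values, each tagged with an age and with the linear functional that it estimates. Consider bounded or Gaussian noise, with disturbances in all state directions. If the eigenvalues on the unit circle are semisimple, then on every graph sequence, at every node and time, our error is within a constant factor of the least error of any causal estimator. The constant depends only on the process and the local sensor designs. For the remaining systems, a common clock and logarithmic memory give the same guarantee. For suitable sensors, logarithmic memory is necessary for every continuous algorithm that gives this guarantee at all noise levels. We also characterize the graph sequences that permit convergence, and those that permit bounded errors. Without noise, under joint observability and joint strong-connectivity over windows of length $T$, the $n$-dimensional observer is exact after $(\lceil n/T\rceil+N-1)T$ steps. This is optimal in the worst case, and replaces the earlier bound $n+2N(N-1)T$.
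\end{abstract}

\section{Introduction}
When all measurements of a linear system reach one place, classical theory tells us both whether the state can be tracked and how accurately. When the measurements are spread over a network, the first question is well understood for static graphs \cite{martins,wang,mitraTAC}. On a time-varying graph, however, the data that can have reached a node change from one step to the next, and so does the attainable accuracy. This leads to the question studied here: can one small observer, designed with no knowledge of the network, be nearly as accurate as the best possible estimator on \emph{every} sequence of graphs?

Work on time-varying graphs can be compared along four lines. (i) Which graph sequences are allowed? (ii) Is the design centralized? (iii) How soon do the estimates converge? (iv) How large are the errors under noise? Consensus-based observers have been developed for graphs that are always strongly-connected \cite{split} and, in continuous time, for jointly connected ones \cite{liuhuang,guay,xu}. Koo, Lee and Shim \cite{koo} review these designs, and note that the decentralized ones restrict either the process or the network. Filters based on covariance intersection \cite{battistelli,he} are designed locally and have bounded errors, but we know of no guarantee relating those errors to the best possible ones.

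Our starting point is the observer of Mitra, Richards, Bagchi and Sundaram \cite{source}. It has dimension $n$, apart from counters. It attains any exponential rate if the system is jointly observable and the union graph over each window of length $T$ is strongly-connected, and it can be tuned to converge in $n+2N(N-1)T$ steps. The journal version \cite{journal} lets the windows grow at a limited linear rate. It retains the above time bound for bounded windows, lists the centralized design as a limitation, and shows that growing windows can make errors unbounded under bounded disturbances.

The main \textbf{contribution} of this paper is a locally designed observer (Section \ref{sec:algo}) that improves on these results along all four lines. It keeps $n$ real values, tagged with counters and with rows of model data (see Remark \ref{rem:cost}). Our accuracy results concern bounded or Gaussian noise, with disturbances in all state directions. We prove the following.
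\begin{itemize}
\item If the unit-modulus eigenvalues of the system matrix are semisimple, the error is within a constant factor of the optimum on every graph sequence, at every node and time, and in every direction. The constant depends only on the process and the local designs, and the order of the optimum is given by an explicit formula (Theorem \ref{thm:main}).
\item Under the assumptions of \cite{source}, the observer converges in the least possible worst-case time (Corollary \ref{cor:time}). For every system and graph sequence, it recovers from all transient noise whenever any causal estimator does, and has bounded errors whenever any causal estimator does (Corollary \ref{cor:iff}).
\item For other system matrices, a common clock and logarithmic memory restore the constant factor. For suitable sensors, no continuous algorithm can achieve this at all noise levels with memory of smaller order (Theorem \ref{thm:memory}). The semisimplicity condition is therefore sharp.
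\end{itemize}

On optimality, the closest work is that of Gupta, Dana, Hespanha, Murray and Hassibi \cite{gupta}. For a \emph{single} sensor, they give a constant-memory strategy that is exactly optimal for every pattern of link failures. With several partial sensors, one must combine information about different subspaces that has different ages. Stability conditions and fusion rules are known when the sensors have direct lossy links to one receiver \cite{guptamartins,wu}, and optimal filtering of delayed measurements can be done with a buffer as long as the delay \cite{schenato}. Error bounds in terms of ages appear in \cite{ramakanth} for correlated random walks. We are not aware of an earlier constant-factor guarantee for general multi-sensor systems on arbitrary graph sequences.

The key idea is to attach ages to linear functionals of the state, and to let each node keep the \emph{freshest basis} of functionals that it has heard of. Ages are propagated as in \cite{source}. The basis is selected by the matroid greedy rule \cite{edmonds}, and exchanging bases is in the spirit of constraints consensus \cite{notarstefano}. Modal coordinates were used for distributed observers in \cite{mitraTAC,fattore}. The new difficulty is to show that errors do not compound over an unbounded number of merges. This requires opposite treatments of the stable and the unstable modes.

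\section{Problem Formulation and Background}
The process and the measurements of the nodes $i\in\mathcal V=\{1,\dots,N\}$, $N\ge2$, are
\begin{equation}
x[k+1]=Ax[k]+w[k],\qquad y_i[k]=C_ix[k]+v_i[k],\qquad k\in\mathbb N,
\label{eq:system}
\end{equation}
with $x[k]\in\mathbb R^n$. The model of \cite{source} is the case $w=0$, $v_i=0$. Let $\mathcal U_j$ be the unobservable subspace of $(A,C_j)$. A set of nodes is \emph{observable} (resp., \emph{detectable}) if $A$ and their stacked observation matrices form an observable (resp., detectable) pair. Norms are Euclidean.

At time-step $k$, node $i$ receives a message from each of its in-neighbors $l\in\mathcal N_i[k]$ in a directed graph $\mathcal G[k]$. The message depends on the memory of $l$ at time $k$. From these messages, its own memory and $y_i[k]$, node $i$ forms its memory and its estimate $\hat x_i[k+1]$ for time $k+1$. Nodes learn about the graphs only through the messages they receive. The graph sequence is deterministic and arbitrary. The following condition of \cite{source} is imposed only where stated.

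\begin{assumption}\textbf{(Joint Strong-Connectivity)}\label{as:conn}
For a given integer $T\ge1$ and each $q\in\mathbb N$, the union of the graphs $\mathcal G[k]$, $qT\le k<(q+1)T$, is strongly-connected.
\end{assumption}

The age at node $i$ of information from node $j$ is given by $\tau^{(j)}_j[k]=0$ and, for $i\ne j$, by
\begin{equation}
\tau^{(j)}_i[0]=\infty,\qquad \tau^{(j)}_i[k+1]=1+\min_{l\in\mathcal N_i[k]\cup\{i\}}\tau^{(j)}_l[k].
\label{eq:age}
\end{equation}
By induction, under any algorithm $\hat x_i[k]$ depends on the measurements only through
\begin{equation}
\{y_j[s]:\ j\in\mathcal V,\ 0\le s<k-\tau^{(j)}_i[k]\}.
\label{eq:data}
\end{equation}
Any measurable function of these data is called a \emph{causal estimator}. It may use unlimited memory, all the matrices $C_j$, and the entire graph sequence.

To measure accuracy, set $w[-1]=x[0]$, and call the $w[s]$, $s\ge-1$, and $v_j[s]$, $s\geq0$, the \emph{noise vectors}. We use two noise models, indexed by $p\in\{1,2\}$. For $p=1$, the noise vectors have norm at most one, and $\np{\xi}$ is the largest possible magnitude of a real quantity $\xi$. For $p=2$, they are independent standard Gaussian vectors, and $\np{\xi}=(\mathbb E\xi^2)^{1/2}$. If $\xi=\sum_\sigma b_\sigma d_\sigma$ is linear in the noise vectors $d_\sigma$, with row coefficients $b_\sigma$, then in both cases
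\begin{equation}
\np{\xi}=\Big(\sum_\sigma\Vert b_\sigma\Vert^p\Big)^{1/p}.
\label{eq:norm}
\end{equation}
We use \eqref{eq:norm} as the definition when the $b_\sigma$ are complex. It is a norm, and $\np{\re\xi}\le\np{\xi}$. Other fixed positive bounds or positive definite covariances affect only the constants below.

Our \textbf{objective} is an observer for which $\np{h^T(\hat x_i[k]-x[k])}$ is within a constant factor of its least value over all causal estimators, for every $h\in\mathbb R^n$, and which converges in finite time when there is no noise.

We recall some standard linear algebra. Let $\Lambda$ be the set of eigenvalues of $A$ with non-negative imaginary part, and let $m_\lambda$ be the algebraic multiplicity of $\lambda$. For a real $\lambda$ we work over $\mathbb R$, and otherwise over $\mathbb C$. A Jordan basis of $A$, fixed once and used by all nodes, yields matrices $S_\lambda$, $R_\lambda$ and lower triangular $m_\lambda\times m_\lambda$ Jordan matrices $B_\lambda$ with
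\begin{equation}
S_\lambda A=B_\lambda S_\lambda,\qquad AR_\lambda=R_\lambda B_\lambda,\qquad x=\sum_{\lambda\in\Lambda}\re(R_\lambda S_\lambda x).
\label{eq:modal}
\end{equation}
Here $R_\lambda S_\lambda$ is the spectral projector of $\lambda$, doubled if $\lambda$ is not real. The \emph{substates} $z^{(\lambda)}=S_\lambda x$ together form $n$ real coordinates for $x$. Let $\mathcal O_j^\lambda$ be the span of the rows of $C_jR_\lambda B_\lambda^s$, $s\ge0$. A space of rows is \emph{invariant} if it is closed under right multiplication by $B_\lambda$.

\begin{lemma}\label{lem:modal}
(i) A vector $u$ is annihilated by $\mathcal O^\lambda_j$ if and only if $R_\lambda u$ lies in the complex span of $\mathcal U_j$. A real $x$ lies in $\mathcal U_j$ if and only if $\mathcal O^\lambda_j$ annihilates $S_\lambda x$ for every $\lambda$.

(ii) A set $\mathcal I$ of nodes is observable (resp., detectable) if and only if $\sum_{j\in\mathcal I}\mathcal O^\lambda_j$ has dimension $m_\lambda$ for every $\lambda$ (resp., every $\lambda$ with $|\lambda|\ge1$).

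(iii) There is an invertible matrix $F_j^\lambda$ whose first $\dim\mathcal O_j^\lambda$ rows span $\mathcal O_j^\lambda$, and whose first $r$ rows span an invariant space for every $r$.
\end{lemma}
\begin{proof}
Part (i) follows from $C_jA^sR_\lambda=C_jR_\lambda B_\lambda^s$ and the fact that spectral projectors, being polynomials in $A$, preserve $A$-invariant subspaces. Part (ii) follows from (i). For (iii), triangularize $B_\lambda$ on the invariant space $\mathcal O_j^\lambda$, and then on the quotient.
\end{proof}

We call the first $\dim\mathcal O_j^\lambda$ rows of $F_j^\lambda$ the \emph{own rows} of node $j$. Stack the numbers $fS_\lambda x$, over all $\lambda$ and all own rows $f$, into a real vector $Q_jx$, taking real and imaginary parts when $\lambda$ is not real. Then $Q_j$ has full row rank and kernel $\mathcal U_j$. Hence $Q_jA=A_jQ_j$ and $C_j=H_jQ_j$ for an observable pair $(A_j,H_j)$. If $\nu_j$ is its observability index, there is a deadbeat gain $L_j$ with $(A_j-L_jH_j)^{\nu_j}=0$ \cite{oreilly}. Put $\nu=\max\{1,\nu_1,\dots,\nu_N\}\le n$. The \emph{local design} of node $j$ consists of $C_j$, $L_j$ and the $F_j^\lambda$. It requires only $A$ and $C_j$.

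\section{Illustrative Example}
Take $A=2I_2$, $C_1=[1\ \ 0]$, $C_2=[0\ \ 1]$ and $C_3=[1\ \ 1]$, with bounded noise. The observer of \cite{source} makes node 1 the only source for the first coordinate. Suppose that node 1 transmits once every $T$ steps, while nodes 2 and 3 transmit to everyone at every step. The errors of nodes 2 and 3 then reach order $2^T$, although their own measurements determine the state up to a constant. Any other assignment of sources fails on a similar sequence. The functionals that a node tracks must therefore be chosen online.

The second issue is what to do with a value as it ages. Take
\[
A=\begin{bmatrix}\lambda&0\\1&\lambda\end{bmatrix},\quad\lambda>0,\qquad C_1=[1\ \ 0],\quad C_2=I,\quad C_3=0.
\]
Node 1 has a current estimate $\theta_1$ of the first coordinate. An estimate made by node 2, with second coordinate $\theta_2$, reaches node 1 through node 3 after $\tau$ steps. One option is for node 3 to \emph{propagate} the estimate open-loop. Another is to \emph{hold} $\theta_2$ unchanged and let node 1 fit a noise-free trajectory to both values, which gives $\lambda^\tau\theta_2+(\tau/\lambda)\theta_1$. A disturbance that entered the first coordinate $b<\tau$ steps ago is weighted by $b\lambda^{b-1}$ in the first error and by $(\tau-b)\lambda^{b-1}$ in the second. The worst-case errors in the second coordinate have the following orders.
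\begin{center}
\begin{tabular}{l|ccc}
&$\lambda<1$&$\lambda=1$&$\lambda>1$\\\hline
propagate&$1$&$\tau^2$&$\tau\lambda^\tau$\\
hold&$\tau$&$\tau^2$&$\lambda^\tau$\\
best causal estimator&$1$&$\tau$&$\lambda^\tau$
\end{tabular}
\end{center}
This suggests propagating stable modes and holding unstable ones. For $\lambda=1$ neither option is of optimal order, and Section \ref{sec:jordan} explains why.

\section{Algorithm}\label{sec:algo}
For each $\lambda\in\Lambda$, a node keeps a \emph{table}: an ordered list of $m_\lambda$ entries $(f_r,a_r,\theta_r)$. An entry consists of a row $f_r$, a freshness-index $a_r\in\mathbb N$, and a scalar value $\theta_r$. We write $F$ for the matrix with rows $f_r$, and $\theta$ for the vector of values. The message of a node is its collection of tables.

\begin{itemize}
\item \underline{\textbf{Initialization:}} The table of node $i$ lists all rows of $F_i^\lambda$ in order, with indices $0$ and arbitrary values.

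\item \underline{\textbf{Update Rule for the Own Rows:}} The values of the own rows of node $i$ form a real vector $\zeta_i[k]$, which estimates $Q_ix[k]$. The node computes
\begin{equation}
\zeta_i[k+1]=(A_i-L_iH_i)\zeta_i[k]+L_iy_i[k].
\label{eq:local}
\end{equation}
For each $\lambda$, it creates a list of new entries: its own rows in order, with index $0$ and the values given by $\zeta_i[k+1]$.

\item \underline{\textbf{Aging Rule:}} Node $i$ takes the time-$k$ table of each $l\in\mathcal N_i[k]\cup\{i\}$ and adds one to every index. If $|\lambda|<1$, it also replaces the values $\theta$ of that table by $FB_\lambda F^{-1}\theta$, where $F$ is the matrix of the same table. If $|\lambda|\ge1$, the values are left unchanged.

\item \underline{\textbf{Selection Rule:}} Node $i$ merges the new list and the aged tables in order of increasing index. Ties are broken in any way that preserves the order within each list and does not depend on the values. It scans the merged list, and keeps an entry if and only if its row is not in the span of the rows already kept. The entries kept form its table at time $k+1$.

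\item \underline{\textbf{Output Rule:}} From its current table, node $i$ computes $\hat z^{(\lambda)}$ by solving
\begin{equation}
F\hat z^{(\lambda)}=\theta\quad\text{if }|\lambda|<1,\qquad
f_rB_\lambda^{-a_r}\hat z^{(\lambda)}=\theta_r\ \ (1\le r\le m_\lambda)\quad\text{if }|\lambda|\ge1.
\label{eq:output}
\end{equation}
Its estimate is $\hat x_i[k]=\sum_\lambda\re(R_\lambda\hat z^{(\lambda)})$.
\end{itemize}

An entry with index $a$ at time $k$ was created at time $k-a$. Its value estimates $fz^{(\lambda)}[k]$ if $|\lambda|<1$, and $fz^{(\lambda)}[k-a]$ otherwise. The value minus this quantity is the \emph{error of the entry}. New entries head the merged list and are always kept, so $\zeta_i$ is part of the tables and needs no further storage. The rules use no identifiers, no clock, and no knowledge of $N$ or $T$.

\begin{remark}\label{rem:cost}
The tables contain exactly $n$ real numbers that depend on measurements, and at most $n$ counters. The rows are copied, never computed. If $\lambda$ has a single Jordan block, we can take $F_j^\lambda=I$ for all $j$. By Lemma \ref{lem:table}(i) below, every table then has $F=I$, so no rows need to be stored or sent. If all local designs are known in advance, as in the centralized design of \cite{source}, a row is named by two integers. Otherwise, the rows add at most $n^2$ real numbers to a message.
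\end{remark}

\section{Main Result and Analysis}\label{sec:main}
Fix a node $i$ and a time $k$. For $0\le a\le k$, let $\Pi_a$ be the orthogonal projector onto
\[
\mathcal W_a=\bigcap_{j:\ \tau^{(j)}_i[k]<a}\mathcal U_j,
\]
where $\mathcal W_0=\mathbb R^n$. Define
\begin{equation}
\Phi_p(h)=\Big(\sum_{a=0}^k\Vert h^TA^a\Pi_a\Vert^p\Big)^{1/p}.
\label{eq:phi}
\end{equation}
Note that $\Phi_p(h)\ge\Vert h\Vert$. Our main result is the following.

\begin{theorem}\label{thm:main}
Let $A,C_1,\dots,C_N$ and the graph sequence be arbitrary. The following hold for every node $i$, time $k$, vector $h\in\mathbb R^n$ and $p\in\{1,2\}$.
\begin{enumerate}
\item[(i)] Every causal estimator $\tilde x$ satisfies $\np{h^T(\tilde x-x[k])}\ge\Phi_p(h)$.
\item[(ii)] Let the algorithm start from zero values. If every eigenvalue of $A$ of modulus one is semisimple, then
\begin{equation}
\np{h^T(\hat x_i[k]-x[k])}\le c\,\Phi_p(h),
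\label{eq:competitive}
\end{equation}
where $c$ depends only on $A$, its Jordan basis, and the set of distinct local designs. For any other $A$, \eqref{eq:competitive} holds with $c(1+\bar a)^{n^2}$ in place of $c$, where $\bar a$ is the largest index in the tables of node $i$ for eigenvalues of modulus one.
\item[(iii)] Suppose that $w[s]$ and all $v_j[s]$ vanish for $s\ge k_0$, where $k_0\ge0$. If the set $\{j:\tau^{(j)}_i[k]\le k-k_0-\nu\}$ is observable, then $\hat x_i[k]=x[k]$, whatever the state and the stored values at time $k_0$.
\end{enumerate}
\end{theorem}

For $p=2$, part (i) and \eqref{eq:competitive} say that our error covariance is at most $c^2$ times that of the Kalman filter fed with all the data \eqref{eq:data}, in the positive semidefinite order.

The proof has three ingredients. First, a disturbance of age $a$ that lies in $\mathcal W_a$ cannot be seen by node $i$ (Lemma \ref{lem:invisible}). Second, the tables are triangular and are aligned with the spaces $\mathcal W_a$ (Lemma \ref{lem:table}). Third, the error of the algorithm is comparable to the effect of such unseen disturbances (Lemmas \ref{lem:stable} and \ref{lem:unstable}).

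From now on, $c$ denotes a constant of the kind in (ii), which may change from line to line. We drop $\lambda$ from the notation when it is fixed. For a table with matrix $F$, we write $\tilde B=FBF^{-1}$, and $u_r$ for the $r$-th column of $F^{-1}$. All rows come from the $F_j^\lambda$, so only finitely many matrices $F$ occur, and $\Vert F\Vert,\Vert F^{-1}\Vert\le c$.

\begin{lemma}\label{lem:invisible}
For $0\le a\le k$, adding a vector of $\mathcal W_a$ to $w[k-1-a]$ does not change the data \eqref{eq:data}.
\end{lemma}
\begin{proof}
The addition affects only the states $x[s]$ with $s\ge k-a$. If $\tau_i^{(j)}[k]\ge a$, all measurements of node $j$ in \eqref{eq:data} were taken earlier. If $\tau^{(j)}_i[k]<a$, the added vector lies in $\mathcal U_j$ and never affects $y_j$.
\end{proof}

\begin{lemma}\label{lem:table}
The algorithm is well defined. The rows of the table of node $i$ at time $k$ form a basis, its indices satisfy $a_1\le\dots\le a_m\le k$, and the following hold.
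\begin{enumerate}
\item[(i)] Each span of $f_1,\dots,f_r$ is invariant. Thus $\tilde B$ is lower triangular, with diagonal entries $\lambda$.
\item[(ii)] For $0\le a<k$, the rows with index at most $a$ span $\sum_{j:\tau^{(j)}_i[k]\le a}\mathcal O_j$.
\item[(iii)] If the entry in position $r$ is kept by some node at time $k+1$, its new position is at least $r$.
\item[(iv)] $|h^TRB^au_r|\le c\Vert h^TA^a\Pi_a\Vert$ for $0\le a\le a_r$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove the initial claims, (i) and (ii) by induction on $k$. For $k=0$ they follow from Lemma \ref{lem:modal}. At the next step, the merged list contains the node's previous basis, so the rows kept again form a basis. They are sorted, with indices at most $k+1$. The rows kept from any prefix of the merged list span that prefix. Such a prefix is a union of prefixes of the individual lists, so its span is a sum of invariant spaces. This proves (i).

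At time $k+1$, the rows of index $0$ span $\mathcal O_i$. For $1\le a\le k$, the induction hypothesis shows that the rows of index at most $a$ span
\[
\mathcal O_i+\sum_{l\in\mathcal N_i[k]\cup\{i\}}\ \sum_{j:\tau^{(j)}_l[k]\le a-1}\mathcal O_j .
\]
Together with \eqref{eq:age}, this proves (ii). By (i), the second system in \eqref{eq:output} is triangular in the unknown $F\hat z$, with diagonal entries $\lambda^{-a_r}$. It therefore has a unique solution.

For (iii), the entry is preceded in the merged list by the $r-1$ independent rows above it in its table. At least $r-1$ entries are therefore kept before it.

For (iv), $u_r$ is annihilated by every row of index less than $a_r$. By (ii), it is annihilated by $\mathcal O_j$ whenever $\tau^{(j)}_i[k]<a_r$. Lemma \ref{lem:modal}(i) gives $\Pi_aRu_r=Ru_r$ for $a\le a_r$. Hence $h^TRB^au_r=h^TA^a\Pi_aRu_r$.
\end{proof}

The local error $\zeta_j-Q_jx$ evolves with the matrix $A_j-L_jH_j$ and the input $L_jv_j-Q_jw$. With zero initial values, we thus have
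\begin{equation}
\zeta_j[t]-Q_jx[t]=\sum_{b=0}^{\nu-1}(A_j-L_jH_j)^b\big(L_jv_j[t-1-b]-Q_jw[t-1-b]\big),
\label{eq:fir}
\end{equation}
where $v_j[s]=0$ for $s<0$ and $w[s]=0$ for $s<-1$. An initial entry has error $-fSw[-1]$. So the error $\delta$ of any entry satisfies $\np{\delta}\le c$ when the entry is created.

\begin{lemma}\label{lem:stable}
Let $|\lambda|<1$. With zero initial values, $\np{h^TR(\hat z-z[k])}\le c\Vert h\Vert$. If the noise eventually vanishes, then $\hat z-z[k]\to0$ for any initial values.
\end{lemma}
\begin{proof}
Aging replaces the vector $\delta$ of errors of a table by
\begin{equation}
\tilde B\delta-FSw[k].
\label{eq:aging}
\end{equation}
Let $E_r[k]$ be the largest $\np{\delta_q}$ over all nodes and all positions $q\le r$ at time $k$, and let $E_0[k]=0$. By Lemma \ref{lem:table}(iii), an entry in one of the first $r$ positions is either new or comes from one of the first $r$ positions of a table. By Lemma \ref{lem:table}(i),
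\[
E_r[k+1]\le|\lambda|E_r[k]+cE_{r-1}[k]+c .
\]
Induction on $r$ gives $\sup_kE_m[k]\le c$. The first claim follows, since $\hat z-z[k]=F^{-1}\delta$.

For the second claim, define $E_r$ with absolute values instead. From $\nu$ steps after the noise ends, new entries have zero error, and the recursion holds without its last term. Induction on $r$ gives $E_m[k]\to0$.
\end{proof}

\begin{lemma}\label{lem:unstable}
Let $|\lambda|\ge1$, and let the initial values be zero. If $|\lambda|>1$ or $\lambda$ is semisimple, then $\np{h^TR(\hat z-z[k])}\le c\,\Phi_p(h)$. Otherwise, this holds with $c(1+a_m)^{m^2}$ in place of $c$.
\end{lemma}
\begin{proof}
Values are never altered after their creation, so the entry errors satisfy $\np{\delta_r}\le c$. Put $e=\hat z-z[k]$. Expressing $z[k]$ through $z[k-a_r]$ in \eqref{eq:output} gives
\begin{equation}
f_rB^{-a_r}e=\epsilon_r,\qquad \epsilon_r=\delta_r-\sum_{b=1}^{a_r}f_rB^{-b}Sw[k-a_r+b-1].
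\label{eq:eps}
\end{equation}
Define the matrix $\Gamma$ by $\Gamma_{rq}=f_rB^{a_q-a_r}u_q=(\tilde B^{\,a_q-a_r})_{rq}$. It is lower triangular with unit diagonal. Substitution shows that the unique solution of \eqref{eq:eps} is
\begin{equation}
e=\sum_{r=1}^m\eta_rB^{a_r}u_r,\qquad\eta=\Gamma^{-1}\epsilon .
\label{eq:repr}
\end{equation}
Because the table is sorted, the entries of $\Gamma$ below the diagonal involve only \emph{non-positive} powers of $B$. There are three cases.

Suppose $|\lambda|>1$. Then $\sum_{b\ge0}\Vert B^{-b}\Vert<\infty$, so $\np{\epsilon_r}\le c$ and $\Vert\Gamma\Vert\le c$. Since $\det\Gamma=1$, also $\Vert\Gamma^{-1}\Vert\le c$, and thus $\np{\eta_r}\le c$. The claim follows from \eqref{eq:repr} and Lemma \ref{lem:table}(iv) with $a=a_r$.

Suppose $|\lambda|=1$ and $B=\lambda I$. Then $\Gamma=I$, and \eqref{eq:norm} gives $\np{\eta_r}\le c(1+a_r)^{1/p}$. The number $|h^TRB^au_r|$ does not depend on $a$. Summing the $p$-th power of Lemma \ref{lem:table}(iv) over $0\le a\le a_r$ gives
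\[
(1+a_r)^{1/p}\,|h^TRB^{a_r}u_r|\le c\,\Phi_p(h),
\]
and the claim again follows from \eqref{eq:repr}.

In the remaining case, $\Vert B^{-b}\Vert\le c(1+b)^{m-1}$. Hence $\np{\epsilon_r}\le c(1+a_m)^m$, and $\Vert\Gamma^{-1}\Vert\le c(1+a_m)^{(m-1)^2}$ by the cofactor formula. Since $m+(m-1)^2\le m^2$, we conclude as in the first case.
\end{proof}

\begin{proof}\textbf{(Theorem \ref{thm:main})}
(i) We have $x[k]=\sum_{a=0}^kA^aw[k-1-a]$. For $p=1$, take $v_j=0$ and choose $w[k-1-a]\in\mathcal W_a$ of norm at most one with $h^TA^aw[k-1-a]=\Vert h^TA^a\Pi_a\Vert$. By Lemma \ref{lem:invisible}, this noise and its negative both produce zero data, while $h^Tx[k]=\pm\Phi_1(h)$. The estimator errs by at least $\Phi_1(h)$ in one of the two cases.

For $p=2$, the vectors $\Pi_aw[k-1-a]$ are independent of each other, of the vectors $(I-\Pi_a)w[k-1-a]$, and of the $v_j$. By Lemma \ref{lem:invisible}, the data depend only on the latter two families. So $h^T(x[k]-\tilde x)$ is the sum of $\sum_ah^TA^a\Pi_aw[k-1-a]$ and an independent variable. The first term has mean zero and variance $\Phi_2(h)^2$, which proves the bound.

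(ii) Use \eqref{eq:modal}, and add the bounds of Lemmas \ref{lem:stable} and \ref{lem:unstable} over $\lambda\in\Lambda$.

(iii) Since the local gains are deadbeat, every entry created at a time $t\ge k_0+\nu$ starts with zero error. All copies of such entries keep zero error. This is immediate for $|\lambda|\ge1$. For $|\lambda|<1$ it follows by induction on time from \eqref{eq:aging}, because an entry is affected only by itself and the entries above it, and these were created no earlier. By Lemmas \ref{lem:modal}(ii) and \ref{lem:table}(ii), all indices of node $i$ at time $k$ are at most $k-k_0-\nu$. All its entries thus have zero error, and the true substates solve \eqref{eq:output}.
\end{proof}

\begin{corollary}\label{cor:time}\textbf{(Optimal Finite-Time Convergence)}
Suppose that $\mathcal V$ is observable, Assumption \ref{as:conn} holds, and $w[k]$ and $v_j[k]$ vanish for $k\ge0$. Then, for any initial state and values, all estimates are exact at all times
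\[
k\ge k^*:=\big(\lceil\nu/T\rceil+N-1\big)T .
\]
In particular, they converge at every exponential rate. For all $N\ge2$ and $T,\nu\ge1$, there is an instance of these assumptions in which, at each time $k<k^*$, no causal estimator at node $N$ is exact for all initial states.
\end{corollary}
\begin{proof}
Fix $j$ and $q$, and consider the set of nodes $i$ with $k-\tau^{(j)}_i[k]\ge qT$. It contains $j$ at time $qT$, and never shrinks. Unless it equals $\mathcal V$, some edge leaves it in each window, so it gains a node. Therefore
\begin{equation}
\tau^{(j)}_i[k]\le k-qT\qquad\text{for all $i,j$ and all }k\ge(q+N-1)T.
\label{eq:flood}
\end{equation}
Take $q=\lceil\nu/T\rceil$, and apply Theorem \ref{thm:main}(iii) with $k_0=0$.

For the converse, take $n=\nu$, an invertible $A$, a single row $C_1$ with $(A,C_1)$ observable, and $C_j=0$ for $j>1$. Let the cycle $1\to2\to\dots\to N\to1$ be present at the first step of each of the first $q$ windows, and at the last step of each later window. There are no other edges. Since $(q-1)T\le n-1$, no message of the first $q$ windows depends on $y_1[s]$ for $s\ge n-1$. Later information advances one node per window, and first reaches node $N$ at time $k^*$. Before then, the data of node $N$ are determined by $y_1[0],\dots,y_1[n-2]$. These vanish for some $x[0]\ne0$, while $A^kx[0]\ne0$.
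\end{proof}

\begin{corollary}\label{cor:iff}\textbf{(Necessary and Sufficient Conditions)}
Let $A,C_1,\dots,C_N$ and the graph sequence be arbitrary. Fix a node $i$ and $p\in\{1,2\}$.
\begin{enumerate}
\item[(i)] Causal estimators at node $i$ whose error tends to zero, for every initial state and all noise of finite duration, exist if and only if $\mathcal I_i=\{j:k-\tau^{(j)}_i[k]\to\infty\}$ is detectable.
\item[(ii)] Causal estimators at node $i$ with $\sup_k\np{h^T(\tilde x[k]-x[k])}<\infty$ for all $h$ exist if and only if there is $D\in\mathbb N$ such that $\{j:\tau^{(j)}_i[k]\le D\}$ is detectable for all $k>D$.
\end{enumerate}
In each case, our algorithm, started from zero values, has the stated property whenever the condition holds. In (i), it converges in finite time if $\mathcal I_i$ is observable.
\end{corollary}
\begin{proof}
(i) If $\mathcal I_i$ is detectable, the proof of Theorem \ref{thm:main}(iii) shows that the substates with $|\lambda|\ge1$ are eventually estimated exactly. Lemma \ref{lem:stable} covers the others. If $\mathcal I_i$ is observable, Theorem \ref{thm:main}(iii) applies directly.

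Conversely, $k-\tau^{(j)}_i[k]$ is non-decreasing in $k$, so it is bounded by some $k_0\geq0$ for all $j\notin\mathcal I_i$. If $\mathcal I_i$ is not detectable, there is $u\in\bigcap_{j\in\mathcal I_i}\mathcal U_j$ with $A^su\not\to0$. Starting from $x[0]=0$, the single disturbance $w[k_0]=u$ gives node $i$ the same data as the zero trajectory at all times.

(ii) Suppose that the condition holds. Then $\bar a\le D$ by Lemma \ref{lem:table}. For $a>D$, the space $\mathcal W_a$ lies in the stable subspace of $A$, so $\Vert A^a\Pi_a\Vert$ decays geometrically, uniformly in $k$. Thus $\Phi_p(h)$ is bounded in $k$, and Theorem \ref{thm:main}(ii) applies.

If the condition fails, then for each $D$ there is $k>D$ at which the complex span of $\mathcal W_{D+1}$ contains a unit eigenvector $u$ of $A$ whose eigenvalue has modulus at least one. Some coordinate vector $h$ has $|h^Tu|\ge n^{-1/2}$. For $a\le D+1$ we get $\Vert h^TA^a\Pi_a\Vert\ge|h^TA^au|\ge n^{-1/2}$. Hence $\Phi_p(h)\ge(D+2)^{1/p}n^{-1/2}$, and Theorem \ref{thm:main}(i) rules out bounded errors.
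\end{proof}

\begin{remark}
If time can be divided into finite intervals with strongly-connected union graphs, then $\mathcal I_i=\mathcal V$, however fast the intervals grow. Corollary \ref{cor:iff}(i) thus covers the graph sequences of \cite[Theorem 1]{journal}. We have not tried to optimize the constant in \eqref{eq:competitive}. It does not change when relays or copies of existing sensors are added, provided they reuse existing local designs, but it can be large when the rows of different sensors are nearly dependent.
\end{remark}

\section{Jordan Blocks on the Unit Circle}\label{sec:jordan}
Theorem \ref{thm:main} loses a polynomial factor for processes such as the double integrator. We now show that such a loss is unavoidable in fixed dimension, and determine the order of the memory that removes it.

We say that node 1 has \emph{continuous memory of dimension $M$} if, on each graph sequence, its memory consists of a vector in $\mathbb R^M$ that depends continuously on the measurements, and of arbitrary data that do not depend on them. This covers the algorithm of Section \ref{sec:algo} and that of \cite{source}. We call an algorithm \emph{$\gamma$-optimal at node 1} on a graph sequence if, for all $\varepsilon>0$, $k$ and $h$, noise vectors of norm at most $\varepsilon$ imply $|h^T(\hat x_1[k]-x[k])|\le\gamma\varepsilon\Phi_1(h)$. For linear algorithms it suffices to consider $\varepsilon=1$.

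\begin{theorem}\label{thm:memory}
(i) Let $A,C_1,\dots,C_N$ and the graph sequence be arbitrary, and let the nodes know the time $k$. A locally designed linear extension of the algorithm satisfies \eqref{eq:competitive} for $p\in\{1,2\}$, while storing and sending $O(n^2\log(k+2))$ values. If $\mathcal V$ is observable, Assumption \ref{as:conn} holds, and the nodes know a number $D\ge NT$, then $O(n^2\log D)$ values suffice, with the same constant $c$.

(ii) Let $A$ have an eigenvalue of modulus one that is not semisimple. Then there are three jointly observable sensors and a constant $c_0>0$, depending only on $A$, with the following property for all $T,M\ge1$. If node 1 has continuous memory of dimension $M$, and the algorithm is $\gamma$-optimal at node 1 on all graph sequences satisfying Assumption \ref{as:conn} with this $T$, then
\[
\gamma\ge c_0\,T^{1/(2M+1)} .
\]
In particular, a factor $\gamma$ independent of $T$ requires $M=\Omega(\log T)$.
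\end{theorem}

\begin{proof}\textbf{(Part (i))}
We start from zero values and modify only the tables with $|\lambda|=1$. Each entry will carry a summary of its past at geometrically spaced times, a device familiar from sliding-window algorithms \cite{datar}.

\emph{The summaries.} Let $\mathcal K(t)$ consist of $0$ and, for each $\ell\ge0$, the last two multiples of $2^\ell$ in $[0,t]$. This set has $O(\log(t+2))$ elements and contains $t$. Moreover,
\begin{equation}
\mathcal K(k)\cap[0,t]\subseteq\mathcal K(t)\qquad\text{for }t\le k.
\label{eq:nested}
\end{equation}
For an entry created at time $t$, let $\theta[s]$, $s\le t$, be the value that its creator assigned to the same row at time $s$. For each $t'\in\mathcal K(t)$, attach to the entry the numbers
\begin{equation}
\theta[t']\qquad\text{and}\qquad\sum_{s=0}^{t'}s^d\lambda^{-s}\theta[s],\quad0\le d<m.
\label{eq:moments}
\end{equation}
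By \eqref{eq:nested}, the creator can maintain them recursively. They are copied along with the entry. The rules for aging and selection stay the same.

\emph{The estimate.} The case $k=0$ is trivial, so let $k\ge1$. Let $t_r$ be the largest element of $\mathcal K(k)$ that does not exceed $k-\max\{a_r,1\}$. Take the least $\ell$ with $2^\ell\ge\max\{a_r,1\}$. The next-to-last multiple of $2^\ell$ in $[0,k]$, or $0$ if there is none, is a candidate for $t_r$, and is at distance less than $2^{\ell+1}$ from $k$. Hence
\begin{equation}
k>t_1\ge\dots\ge t_m\ge0,\qquad k-t_r\le4a_r+1 .
\label{eq:round}
\end{equation}
Let $P_s$ be the diagonal projector onto the coordinates $r$ with $t_r<s$. Then $P_0=0$ and $P_k=I$. The ranges of the $P_s$ increase with $s$, and the lower triangular matrix $\tilde B$ preserves them. So $P_s\tilde BP_{s-1}=\tilde BP_{s-1}$, and $\xi[s]=Fz[s]$ satisfies
\[
P_s\xi[s]=\tilde BP_{s-1}\xi[s-1]+P_s\big(\tilde B(I-P_{s-1})\xi[s-1]+FSw[s-1]\big).
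\]
Unrolling this recursion gives
\begin{equation}
Fz[k]=\sum_{s=1}^k\tilde B^{k-s}P_s\big(\tilde B(I-P_{s-1})\xi[s-1]+FSw[s-1]\big).
\label{eq:true}
\end{equation}
Let $\vartheta[s]$ have $r$-th coordinate $\theta_r[s]$ if $s\le t_r$, and zero otherwise. We replace \eqref{eq:output} by
\begin{equation}
F\hat z=\sum_{s=1}^k\tilde B^{k-s}P_s\tilde B\,\vartheta[s-1].
\label{eq:cascade}
\end{equation}
The value $\theta_r[s]$ enters \eqref{eq:cascade} only for $t_m\le s\le t_r$. Strictly between consecutive points $t_q$, its coefficient is $\lambda^{-s}$ times a polynomial in $s$ of degree less than $m$. By \eqref{eq:nested}, the points $t_q$ with $q\ge r$ belong to $\mathcal K(k-a_r)$. The node can therefore evaluate \eqref{eq:cascade} from the numbers \eqref{eq:moments}.

\emph{The error.} Put $g[s]=\tilde B\big(\vartheta[s-1]-(I-P_{s-1})\xi[s-1]\big)-FSw[s-1]$. Subtracting \eqref{eq:true} from \eqref{eq:cascade} gives
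\[
h^TR(\hat z-z[k])=\sum_{r=1}^m\ \sum_{a=0}^{k-t_r-1}\kappa_r(a)\,g_r[k-a],\qquad\kappa_r(a)=h^TRB^au_r .
\]
By \eqref{eq:fir}, $g[s]$ is a combination, with bounded coefficients, of $w$ and the measurement noises of at most $m$ creators, at times in $[s-1-\nu,s-1]$. Thus each $g[s]$ involves a bounded number of noise vectors, and each noise vector appears in at most $\nu+1$ of the $g[s]$. From \eqref{eq:norm} and \eqref{eq:round},
\begin{equation}
\np{h^TR(\hat z-z[k])}\le c\sum_{r=1}^m\Big(\sum_{a=0}^{4a_r}|\kappa_r(a)|^p\Big)^{1/p}.
\label{eq:kappa}
\end{equation}
If $a_r<m$, the $r$-th term is at most $c\Vert h\Vert$. Otherwise, let $q=\lfloor a_r/m\rfloor\ge1$, so that $4a_r+1\le8mq$. The function $\lambda^{-a}\kappa_r(a)$ is a polynomial in $a$ of degree less than $m$. For each $b\in\{0,\dots,q-1\}$, Lagrange interpolation at $b,b+q,\dots,b+(m-1)q$ gives
\[
\max_{0\le a\le4a_r}|\kappa_r(a)|\le(8m)^{m-1}\sum_{d=0}^{m-1}|\kappa_r(b+dq)| .
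\]
Take $p$-th powers and sum over $b$. The points $b+dq$ are distinct and smaller than $a_r$, so
\[
\sum_{a=0}^{4a_r}|\kappa_r(a)|^p\le8mq\max_{0\le a\le4a_r}|\kappa_r(a)|^p\le c\sum_{a=0}^{a_r}|\kappa_r(a)|^p\le c\,\Phi_p(h)^p,
\]
by Lemma \ref{lem:table}(iv). Together with \eqref{eq:kappa}, and Lemmas \ref{lem:stable} and \ref{lem:unstable} for $|\lambda|\ne1$, this proves \eqref{eq:competitive}.

Finally, suppose that $\mathcal V$ is observable and Assumption \ref{as:conn} holds. For $k\ge NT$, the largest admissible $q$ in \eqref{eq:flood} gives $\tau_i^{(j)}[k]<NT$. By Lemma \ref{lem:table}, all indices are then smaller than $NT$ at all times. It is thus enough to use $\ell\le\lceil\log_2D\rceil$ in the definition of $\mathcal K(t)$.
\end{proof}

\begin{proof}\textbf{(Part (ii))}
Choose $\lambda$ with $|\lambda|=1$, and non-zero vectors $u,u'$ with
\[
Au=\lambda u,\qquad Au'=\lambda(u'+u),\qquad\Vert u'\Vert=1,
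\]
both real if $\lambda$ is real. Let $\mathcal U$ be the span of the real and imaginary parts of $u$. Let $C_1$ be the orthogonal projector onto $\mathcal U^\perp$, and let $C_2=I$ and $C_3=0$. Then $\mathcal U_1=\mathcal U$, and the powers of $A$ are bounded on $\mathcal U$. Also $\Vert\re(\lambda^su)\Vert\ge c_1>0$ for all $s$, because the real and imaginary parts of $u$ are independent when $\lambda$ is not real.

Since $\gamma\ge1$ by Theorem \ref{thm:main}(i), and we may take $c_0\le1/4$, we can assume $T\ge4^{2M+1}$. Set
\[
K=\lfloor T^{1/(2M+1)}/4\rfloor,\qquad\sigma_l=K^{M+1}(4K)^l\quad(0\le l\le M),\qquad k=3\sigma_M .
\]
Then $K\ge T^{1/(2M+1)}/8$ and $k<(4K)^{2M+1}\le T$.

\emph{The graphs.} In the $l$-th sequence, the only edges before step $k$ are $2\to3$ at step $k-3\sigma_l$ and $3\to1$ at step $k-1$. From step $k$ on, the graph is complete. Assumption \ref{as:conn} holds. For node 1 at time $k$, we have $\mathcal W_a=\mathcal U$ for $1\le a\le3\sigma_l$, and $\mathcal W_a=\{0\}$ for larger $a$. Hence
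\begin{equation}
\Phi_1(h)\le c_2\sigma_l\Vert h\Vert,
\label{eq:philower}
\end{equation}
with $c_2$ depending only on $A$. Up to time $k-1$, node 1 has received nothing, so it behaves identically on all these sequences.

\emph{Two inputs with the same memory.} Define the tents
\[
\varphi_l[s]=\max\{0,\ 1-|s-k+2\sigma_l|/\sigma_l\}.
\]
They are non-zero only on the disjoint intervals $(k-3\sigma_l,k-\sigma_l)$, and $\sum_s\varphi_l[s]=\sigma_l$. For a unit vector $\alpha\in\mathbb R^{M+1}$, feed node 1 the measurements
\begin{equation}
y_1[s]=C_1\re(\lambda^su')\sum_{q=0}^M\alpha_q\varphi_q[s].
\label{eq:feed}
\end{equation}
Note that $y_1[k-1]=0$. The Borsuk--Ulam theorem \cite{matousek} states that a continuous map from the unit sphere of $\mathbb R^{M+1}$ to $\mathbb R^M$ takes equal values at some pair of antipodal points. So there is an $\alpha$ such that $\alpha$ and $-\alpha$ leave node 1 with the same memory at time $k-1$.

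Choose $l$ to maximize $K^l|\alpha_l|$, and put $\varepsilon=|\alpha_l|/K>0$. Then
\begin{equation}
|\alpha_q|\le K^{l-q+1}\varepsilon\qquad\text{for all }q.
\label{eq:alpha}
\end{equation}

\emph{The noise.} Let $\varphi=\sum_{q\le l}\alpha_q\varphi_q$ and $\psi[s]=\sum_{s'<s}\varphi[s']$, and consider the trajectory
\[
x[s]=\re\big(\lambda^s(\varphi[s]u'+\psi[s]u)\big).
\]
It has $x[0]=0$ and $w[s]=(\varphi[s+1]-\varphi[s])\re(\lambda^{s+1}u')$. By \eqref{eq:alpha} and $\sigma_q\ge K^{M+1}$, we have $\Vert w[s]\Vert\le\max_{q\le l}|\alpha_q|/\sigma_q\le\varepsilon$. Let $v_1[s]$ be the sum of the terms with $q>l$ in \eqref{eq:feed}, and let $v_2=v_3=0$. Again by \eqref{eq:alpha}, $\Vert v_1[s]\Vert\le\varepsilon$.

With this noise, node 1 measures exactly \eqref{eq:feed}. Moreover, $x[s]=0$ for $s\le k-3\sigma_l$. On the $l$-th graph sequence, the message from node 3 therefore depends only on zero measurements. It follows that $\hat x_1[k]$ is unchanged when all the noise is negated.

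On the other hand, $x[k]=\psi[k]\re(\lambda^ku)$. By \eqref{eq:alpha}, $|\alpha_q|\sigma_q\le4^{q-l}K\varepsilon\sigma_l$ for $q<l$, so
\[
|\psi[k]|=\Big|\sum_{q\le l}\alpha_q\sigma_q\Big|\ge\tfrac23K\varepsilon\sigma_l .
\]
Take $h=x[k]/\Vert x[k]\Vert$. For one of the two signs of the noise, the error in direction $h$ is at least $\frac23c_1K\varepsilon\sigma_l$. Comparing with \eqref{eq:philower} gives $\gamma\ge2c_1K/(3c_2)$, which proves the claim.
\end{proof}

\section{Conclusion}
Keeping the freshest basis of modal functionals yields a locally designed observer with $n$ real values. It works on every graph sequence on which recovery from transient noise is possible, and has the optimal worst-case convergence time under joint observability and joint strong-connectivity. With disturbances in all directions and semisimple eigenvalues on the unit circle, its accuracy is within a graph-independent factor of the best causal estimator. For the other systems, we matched this guarantee using a clock and memory logarithmic in the window length, and showed that continuous algorithms in general need that much. It remains open whether the factor can be made independent of the conditioning of the sensors, and what happens when the disturbances are confined to a subspace.

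\end{document}
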